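\documentclass[10pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\setlist{itemsep=2pt,topsep=4pt}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ph}{\varphi}
\newcommand{\Acal}{\mathcal A}
\newcommand{\Ccal}{\mathcal C}
\newcommand{\Ical}{\mathcal I}
\newcommand{\Gcal}{\mathcal G}
\newcommand{\Mcal}{\mathcal M}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\re}{Re}

\title{\bfseries Junction Geometry Survives Any Number of Blur Components,\\ at a Price}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A few straight filaments meet inside a small window, and an unknown
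mixture of $J$ Gaussians blurs them. Sarkar and Baichoo proved that the
count, directions, weights and lines of the arms are Lipschitz functions
of the data, with a constant and a pixel grid that come from compactness.
How large is the constant, how fine is the grid, and what remains when
$J$ is unbounded? We show that the best constant is
$e^{\Theta(J\log J)}$ and that order $J$ pixels per side are necessary
and sufficient. For at most $K$ arms with weights at least $w_*$ and
separation $\delta$, our bound carries the factor
$w_*^{-1}\delta^{1-2K}$, and neither exponent can be improved. Every arm
may have its own blur and its own starting point. With no bound on $J$,
the minimax error from $n$ points is
$\exp\{-\Theta(\log n/\log\log n)\}$. It is $n^{-1/4+o(1)}$ if the
components have unknown centers and one known width. A single estimator,
which is not told $J$, attains these rates and the rate $n^{-1/2}$ for
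each finite $J$. For fixed $J$ and no floor on weights or separation, the
weighted directions are estimated at the sharp Wasserstein rate
$n^{-1/(4K-2)}$.
\end{abstract}

\noindent\textbf{Keywords:} Lipschitz stability; minimax rates; Gaussian
mixtures; blind deconvolution; extrapolation; method of moments.

\section{Introduction}\label{sec:intro}

A microscope pointed at a branching filament reports a cloud of blurred
positions in a small window. From it one wants the number of arms, their
directions, their relative brightness and the lines that carry them. The
blur is rarely known. \citet{sb26} model it as a centered mixture of at
most $J$ Gaussians. Their main theorem says that the geometry is a
Lipschitz function of the cell probabilities on some fixed grid, although
the blur itself may be unidentifiable. The minimax rate $n^{-1/2}$
follows.

That theorem rests on curve selection in a compact finite-dimensional
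family. It shows that a constant and a grid exist for each $J$, and it
gives no upper bound on either. This matters because $J$ is a modeling
choice. If localization precision varies continuously from one molecule
to the next, no finite $J$ is exact.

Two arms show what can go wrong. Give the directions $\pm e_1$ in the
plane the weights $(1\pm\tau)/2$, and blur them with $f(x_1)\ph(x_2)$,
where $f$ is an even density and $\ph$ is standard normal. The intensity
is
\begin{equation}\label{eq:example}
 q(x)=\ph(x_2)\Bigl\{\frac12+\int_0^{x_1}\tau f(t)\dd t\Bigr\}.
\end{equation}
The window shows the product $\tau f$ on an interval, and the imbalance
$\tau$ is the integral of that product over the whole line. Reading the
weights is thus an extrapolation, which gets harder as $f$ gets more
flexible. We prove that, up to constants in the exponent, no junction
depends on $J$ more strongly than this one.

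\paragraph{Contributions.}
\begin{itemize}[leftmargin=*]
\item \emph{Explicit stability on a larger class.} The Lipschitz constant
is at most $(2J)^{CJ}w_*^{-1}\delta^{1-2K}$ on every grid with at least
$C_0J$ cells per side. The arms need not share a blur or a vertex, and a
Wasserstein form of the bound needs no floors
(Theorem~\ref{thm:inverse}).
\item \emph{Sharpness.} The order $J\log J$ of the exponent, the order
$J$ of the grid and the powers of $w_*$ and $\delta$ are each optimal,
already in the class of Sarkar and Baichoo
(Proposition~\ref{prop:sharp}).
\item \emph{Infinitely many components.} The geometry stays stable under
arbitrary mixing laws, with a weaker modulus
(Theorem~\ref{thm:infinite}).
\item \emph{Rates for all $J$ at once.} We bound the minimax risk from
both sides, uniformly in $n$ and $J$. It is $n^{-1/2+o(1)}$ exactly when
$J=o(\log n/\log\log n)$ (Theorem~\ref{thm:rates}).
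\end{itemize}

\paragraph{Outline.}
Section~\ref{sec:model} defines the classes.
Sections~\ref{sec:stability} and~\ref{sec:infinite} state the inverse
bounds, and Section~\ref{sec:rates} the rates. Section~\ref{sec:related}
reviews earlier work. Appendix~\ref{app:proofs} contains all proofs.

\section{Model and target}\label{sec:model}

Fix $D\ge2$ and $K\ge1$. A model $\xi$ has between one and $K$ arms, with
distinct unit directions $a_j\in\R^D$, weights $w_j>0$ that sum to one,
and starting points $p_j$. Its intensity is
\begin{equation}\label{eq:model}
 q(x)=\sum_jw_j\int_0^\infty k_j(x-p_j-ra_j)\dd r,\qquad
 k_j(x)=\int\ph_\Sigma(x-b)\dd\eta_j(b,\Sigma),
\end{equation}
where $\ph_\Sigma$ is the $N(0,\Sigma)$ density and each $\eta_j$ is a
probability measure.

\paragraph{Observations.}
We see $n$ independent points in $U=[-R_0,R_0]^D$ with density
$\pi=q/Z$, where $Z=\int_Uq$. The score is $g=\nabla\log q$. A detector
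cuts $U$ into $N^D$ equal cubes with probability vector $P$. For a
function $F$ on $U$ put
\[
 \norm F_N=\max_x\Bigl|\int_{\{y\in U:\,y\le x\}}F(y)\dd y\Bigr|,
\]
where $x$ runs over the vertices of the grid and the order is
coordinatewise. Primes refer to a second model, and
$\Delta_N=\norm{\pi-\pi'}_N$. This distance depends only on $P-P'$, and
$\Delta_N\le\norm{P-P'}_1\le N^{D/2}\norm{P-P'}_2$.

\paragraph{Target.}
We keep the loss of \citet{sb26}, with their length unit set to one. Let
$u_j=(I-a_ja_j^\top)p_j$ and $s_j=(a_j,w_j,u_j)$. If the counts differ,
$d_T(\xi,\xi')=1$. Otherwise $d_T$ is the smaller of $1$ and the minimum
over permutations $\sigma$ of $(\sum_j|s_j-s'_{\sigma(j)}|^2)^{1/2}$.
When arms may fade or merge, we use instead the Wasserstein distance
$W_1$ between the angular measures $\alpha=\sum_jw_j\delta_{a_j}$ and
$\alpha'$.

\paragraph{Assumptions.}
For $1\le J\le\infty$, the class $\Acal_J$ is defined by two conditions.
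(A1)~$|p_j|\le\bar p$. (A2)~Each $\eta_j$ lives on
$\{|b|\le B_0,\ \lambda I\preceq\Sigma\preceq\Lambda I\}$, has
$\int b\dd\eta_j=0$, and has at most $J$ support points. Here
$0<\lambda\le\Lambda$, and $J=\infty$ allows any such law. The subclass
$\Ccal_J$ has a common vertex and a common blur. We write
$\Acal_J(w_*,\delta)$ and $\Ccal_J(w_*,\delta)$ when the floors
$w_j\ge w_*$ and $|a_i-a_j|\ge\delta$, $i\ne j$, are imposed, with
$0<w_*\le1$ and $0<\delta\le2$. The class of \citet{sb26} is
$\Ccal_J(w_*,\delta)$ with $J$ finite.

Positive constants $c,C,C_0$ depend only on
$D,K,\bar p,B_0,\lambda,\Lambda,R_0$ unless we say otherwise, and $c,C$
may change from line to line. On $U$ we have
\begin{equation}\label{eq:basic}
 c\le Z\le C,\qquad c\le\pi\le C,\qquad|\nabla\pi|\le C .
\end{equation}
Indeed, $c\le q\le C$ and $|\nabla q|\le C$ hold for one ray under one
Gaussian, and every $q$ is an average of such intensities.

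\section{Stability with an explicit constant}\label{sec:stability}

\begin{theorem}[Quantitative geometric stability]\label{thm:inverse}
There are $C$ and an integer $C_0\ge2$ such that the following holds for
all finite $J$ and all $N\ge C_0J$. For all floors and all
$\xi,\xi'\in\Acal_J(w_*,\delta)$,
\begin{equation}\label{eq:inverse}
 d_T(\xi,\xi')\le\frac{(2J)^{CJ}}{w_*\delta^{2K-1}}\,\Delta_N .
\end{equation}
For all $\xi,\xi'\in\Acal_J$, with no floors,
\begin{equation}\label{eq:wass}
 W_1(\alpha,\alpha')^{2K-1}\le(2J)^{CJ}\Delta_N .
\end{equation}
In both bounds $\Delta_N$ may be replaced by $\norm{g-g'}_{L^2(U)}$, or
by $\norm{P-P'}_2$ on the grid with $N=C_0J$.
\end{theorem}

Restricting \eqref{eq:inverse} to $\Ccal_J(w_*,\delta)$ gives both
inequalities in the stability theorem of \citet{sb26}. To state the
converse, let $\Lip(J,w_*,\delta)$ be the supremum of
$d_T/\norm{\pi-\pi'}_{C^1(U)}$ over pairs in that smaller class with
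$\pi\ne\pi'$. By \eqref{eq:basic}, a multiple of the $C^1$ norm bounds
each of the three data distances in the theorem, on every grid.

\begin{proposition}[Each factor is needed]\label{prop:sharp}
Let $K\ge2$, $w_*\le1/3$ and $J<\infty$.
\begin{enumerate}[label=(\roman*)]
\item $\Lip(J,w_*,\delta)\ge(cJ)^J$ if $\lambda<\Lambda$, and
$\Lip(J,w_*,\delta)\ge(cJ)^{J/2}$ if $B_0>0$.
\item If $\lambda<\Lambda$ and $N<2J$, two models in
$\Ccal_J(w_*,\delta)$ have $P=P'$ and $d_T>0$.
\item $\Lip(J,w_*,\delta)\ge c/w_*$. If $w_*,\delta\le c$, then also
$\Lip(J,w_*,\delta)\ge c\,\delta^{1-2K}$.
\end{enumerate}
\end{proposition}

Part (i) leaves out only the case $\lambda=\Lambda$, $B_0=0$, in which
the blur is known.

\paragraph{Why the window suffices.}
Sarkar and Baichoo read each arm from the mass and mean of its transverse
profile at infinity. At a finite distance this leaves an error that does
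not shrink with $\Delta_N$. We use an exact identity instead. Choose a
hyperplane transverse to all arms of both models. Complete the arms that
point to one side into full lines, and call their signed sum $L$. Then
$\pi-\pi'-L$ consists of rays that all point to the other side.
Differentiating once along every arm kills $L$ and leaves a finite sum of
Gaussians with polynomial factors, which can be extrapolated from the
window. Since the remaining rays lie in a pointed cone, the derivatives
can be undone stably, whatever the angles between them. This isolates
$L$. The slices of $L$ parallel to the hyperplane are again sums of
Gaussians. Their moments are polynomials in the height of the slice, and
the two leading coefficients do not involve the blur.

\section{Blurs with infinitely many components}\label{sec:infinite}

By Proposition~\ref{prop:sharp}, no Lipschitz bound holds for $J=\infty$.
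The following bounds take its place.

\begin{theorem}[Arbitrary mixing laws]\label{thm:infinite}
Let $\xi,\xi'\in\Acal_\infty(w_*,\delta)$ and let $m\ge1$ be an integer.
If $N\ge m$, then
\begin{equation}\label{eq:general}
 w_*\delta^{2K-1}d_T(\xi,\xi')\le Ce^{-cm}\bigl(1+m^{m/2}\Delta_N\bigr).
\end{equation}
If $\lambda=\Lambda$ and $N\ge2m$, then
\begin{equation}\label{eq:location}
 w_*\delta^{2K-1}d_T(\xi,\xi')\le C^m\bigl(m^{-m/2}+m^{m/2}\Delta_N\bigr).
\end{equation}
Without floors, the same right sides bound $W_1(\alpha,\alpha')^{2K-1}$.
\end{theorem}

On a fine enough grid, optimizing over $m$ turns a data distance
$\epsilon$ into the geometric error
$\exp\{-c\log(1/\epsilon)/\log\log(1/\epsilon)\}$ in \eqref{eq:general},
and into $\epsilon^{1/2-o(1)}$ in \eqref{eq:location}. The next section
shows that both orders are right.

\section{Rates and the price of components}\label{sec:rates}

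Let $m_n$ be the largest integer $m$ with $m^m\le n$, so that
$m_n\sim\log n/\log\log n$. Let $\mathcal R_{n,J}$ be the minimax
expected $d_T$ loss. The theorem holds whether the class is
$\Acal_J(w_*,\delta)$ or $\Ccal_J(w_*,\delta)$, and whether the data are
exact positions or counts on a grid with $N\ge C_0m_n$.

\begin{theorem}[Minimax rates]\label{thm:rates}
Let $K\ge2$ and $w_*\le1/3$. Constants may here depend on $w_*$ and
$\delta$.
\begin{enumerate}[label=(\alph*)]
\item If $\lambda<\Lambda$, then for all $n\ge1$ and $1\le J\le\infty$,
\[
 \min\Bigl\{\frac{(cJ)^J}{\sqrt n},\,e^{-Cm_n}\Bigr\}\le\mathcal R_{n,J}
 \le C\min\Bigl\{\frac{(2J)^{CJ}}{\sqrt n},\,e^{-cm_n}\Bigr\}.
\]
For $J=\infty$ the first entry of each minimum is omitted.
\item If $\lambda=\Lambda$ and $B_0>0$, then
$e^{-Cm_n}n^{-1/4}\le\mathcal R_{n,\infty}\le e^{Cm_n}n^{-1/4}$.
\item For fixed finite $J$ and no floors, the minimax expected $W_1$ loss
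over $\Acal_J$ or $\Ccal_J$ is of order $n^{-1/(4K-2)}$, from positions
or from counts with $N\ge C_0J$.
\end{enumerate}
The upper bounds in (a) and (b) are attained by one estimator that does
not use $J$.
\end{theorem}

So with unknown widths, a sequence $J_n$ keeps the rate $O(n^{-1/2})$
exactly when it is bounded, and keeps $n^{-1/2+o(1)}$ exactly when
$J_n=o(m_n)$. Once $J_n\ge m_n$, no power of $n$ is attainable.

\section{Related work}\label{sec:related}

\paragraph{Junctions.}
The model, the loss and the use of centered transverse profiles come from
\citet{sb26}. They also match angular moments to build merging arms that
are hard to distinguish, and Proposition~\ref{prop:sharp}(iii) uses the
same device. Their theorem appears to be the only earlier stability
result for this model. Our proofs do not use it.

\paragraph{Sums of Gaussians and extrapolation.}
\citet{erdelyi06} proved Bernstein inequalities for shifted Gaussians of
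one width. For unequal widths, the heat equation bounds the number of
real zeros \citep{kmv10}. \citet{darrow26} controls cancellation in sums
with free centers and widths, and counts the sign changes of a heat flux
fed by point sources. We borrow that idea in Lemma~\ref{lem:laplace}, in
a random-walk form, and claim no novelty for the extrapolation of pure
Gaussian sums. The new step is the passage from such sums to rays.
Extrapolation of entire functions by polynomials is studied by
\citet{bdm19}. The cone integral \eqref{eq:cone} is a convolution with
the truncated power of spline theory \citep{bhr93}.

\paragraph{Mixture rates.}
The exponent $2K-1$ and the rate $n^{-1/(4K-2)}$ are familiar from
mixtures with a known kernel \citep{hk18,wy20}, and \citet{nlrh26} give
separation-dependent bounds for location-scale mixtures with a fixed
number of components. Theorem~\ref{thm:rates}(c) says that an unknown
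finite blur on each arm leaves this rate unchanged. Rates of the form
$\exp(-c\log n/\log\log n)$ arise for components and local masses of
infinite Gaussian mixtures observed on the whole space
\citep{at22,nlbh26}. There the cause is deconvolution, and here it is the
bounded window. Our estimator picks the smallest mixture that fits the
empirical distribution function, in the spirit of \citet{henna85}.

\section{Discussion}\label{sec:discussion}

The arms remain identifiable under any admissible mixing law, but the
parametric rate is a consequence of bounding $J$. A rich blur can hide
mass outside the window, and that mass trades against the weights of the
arms. Unknown widths hide much more of it than unknown centers do.

The constants in the exponents of Theorem~\ref{thm:rates}(a) are not
matched, and we have not tracked the dependence on $K$, $D$ or the window
size. The factors in \eqref{eq:inverse} are shown to be sharp one at a
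time. The estimator is a global fit with no guarantee on running time,
and we do not treat background or curved arms.

\appendix
\section{Proofs}\label{app:proofs}

For $z\in\mathbb C^d$, $|z|$ is the Hermitian norm and
$z\cdot z=\sum_iz_i^2$. Suprema over $|z|\le r$ are taken over complex
$z$. For an entire function $f$, let $f_l$ be the homogeneous part of
degree $l$ of its Taylor series. Cauchy's estimate at radius $\sqrt l$
and the Cauchy--Schwarz inequality give, respectively,
\begin{equation}\label{eq:taylor}
 |f(z)|\le Ae^{\tau|z|^2}\ \text{for all }z\ \Longrightarrow\
 |f_l(z)|\le A\frac{(e^\tau|z|)^l}{\sqrt{l!}},
 \qquad\quad
 \sum_{l\ge0}\frac{t^l}{\sqrt{l!}}\le\sqrt2\,e^{t^2}.
\end{equation}

\subsection{Sums of Gaussians}

\begin{lemma}[One-sided extrapolation]\label{lem:laplace}
Let $\Psi(u)=\sum_{i=1}^Mc_ie^{-\sigma_iu-b_i\sqrt u}$ with $c_i\in\R$
and $\sigma_i,b_i\ge0$. If $u_0,\tau>0$ and $|\arg(u-u_0)|\le\pi/3$, then
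\[
 |\Psi(u)|\le4^Me^{\tau\re(u-u_0)}\max_{0\le l\le2M}\tau^{-l}|\Psi^{(l)}(u_0)|.
\]
\end{lemma}

\begin{proof}
\emph{Sign changes.} The function $\phi(z)=z/(1+\sqrt{1-z^2})$ is
holomorphic for $|z|<1$ and satisfies $\phi=z(1+\phi^2)/2$. Let $n_i,k_i$
be nonnegative even integers. We claim that the Taylor coefficients
$\gamma_l$ of $G=\sum_ic_iz^{n_i}\phi^{k_i}$ change sign at most $2M$
times, zeros being ignored.

At stage $l$, write the sum of the terms with $n_i\le l$ as a finite
combination of the ordered list
\[
 1,z,\dots,z^{l-1},\qquad
 z^l\phi^k\quad(k\ge0,\ k\equiv l\bmod2,\ k\text{ increasing}).
\]
To reach stage $l+1$, replace each $z^l\phi^k$ with $k\ge1$ by
$\frac12z^{l+1}\phi^{k-1}+\frac12z^{l+1}\phi^{k+1}$, and merge equal
neighbors in the list. Splitting a coefficient into two of the same sign
creates no sign change, and neither does adding two adjacent
coefficients. Each term is inserted at its stage $n_i$, where it alters
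one coefficient and adds at most two sign changes. So no stage has more
than $2M$. For $l>\max n_i$ the first $l$ coefficients are
$\gamma_0,\dots,\gamma_{l-1}$, and the claim follows.

\emph{Passing to the limit.} As $h\downarrow0$,
$\log\phi(e^{-hu})=-\sqrt{2hu}+O(h)$ locally uniformly in $\re u>0$.
Choose $n_i,k_i$ with $hn_i\to\sigma_i$ and $\sqrt{2h}\,k_i\to b_i$. Then
$\Psi_0(u)=G(e^{-hu})=\sum_l\gamma_le^{-hlu}$ converges to $\Psi$ with
all derivatives. It suffices to prove the inequality for $\Psi_0$.

\emph{Removing the sign changes.} Choose $t_1,\dots,t_k\ge0$, $k\le2M$,
so that the numbers $\gamma_l\prod_j(t_j-hl)$ all have one sign. Put
$\Psi_j=(\Psi_{j-1}'+t_j\Psi_{j-1})/(\tau+t_j)$ and
$Y=\max_{l\le2M}\tau^{-l}|\Psi_0^{(l)}(u_0)|$. Each $\Psi_j$ is a convex
combination of the $\tau^{-l}\Psi_0^{(l)}$, $l\le j$, so
$|\Psi_j(u_0)|\le Y$. The coefficients of $\Psi_k$ have one sign, so
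$|\Psi_k(u)|\le Y$ whenever $x=\re(u-u_0)\ge0$. Suppose that
$|\Psi_j(u)|\le2^{k-j}Ye^{\tau x}$ throughout the sector. Integrate the
equation for $\Psi_{j-1}$ along the segment from $u_0$ to $u$, on which
arc length is at most twice the increase in real part. This gives
\[
 |\Psi_{j-1}(u)|\le Ye^{-t_jx}+2^{k-j+1}Y\bigl(e^{\tau x}-e^{-t_jx}\bigr)
 \le2^{k-j+1}Ye^{\tau x}.
\]
Downward induction on $j$ finishes the proof.
\end{proof}

Call $f(x)=\sum_iQ_i(x)\exp(-x^\top S_ix+\beta_i\cdot x)$ a
\emph{Gaussian sum of size $M$} on $\R^d$ if the $Q_i$ are real
polynomials, $\beta_i\in\R^d$ and $\sum_i(1+\deg Q_i)\le M$.

\begin{lemma}[Gaussian sums]\label{lem:gauss}
Let $f$ be a Gaussian sum of size $M\ge1$ with
$0\prec s_-I\preceq S_i\preceq s_+I$ and $|\beta_i|\le\beta_+$. Then for
all $x,y\in\R^d$,
\[
 |f(x+iy)|\le(2M)^{CM}e^{-c|x|^2+C|y|^2}\sup_{|z|\le1}|f(z)|,
\]
where $c,C$ depend only on $d,s_-,s_+,\beta_+$.
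\end{lemma}

\begin{proof}
Write $A$ for $(2M)^{CM}\sup_{|z|\le1}|f|$, with $C$ enlarged as needed.

\emph{One variable.} Let $d=1$ and let the $Q_i$ be constant. Fix
$x_0\in\R$ and put $b=2s_+(|x_0|+2)+\beta_+$. Then
$\Psi(u)=e^{s_-u-b\sqrt u}f(x_0-2+\sqrt u)$ has the form required by
Lemma~\ref{lem:laplace}. Cauchy's estimate on $|u-4|\le1$ gives
$|\Psi^{(l)}(4)|\le C\,l!\sup_{|z-x_0|\le1}|f|$. If $|\arg\zeta|\le\pi/6$
and $u=(2+\zeta)^2$, then $u-4=\zeta(\zeta+4)$ has argument at most
$\pi/3$ in absolute value and real part at least $|\zeta|^2/2$. Apply
Lemma~\ref{lem:laplace} with $u_0=4$ and $\tau=s_-/2$. Since
$b(2+|\zeta|)\le C(1+x_0^2)+s_-|\zeta|^2/8$,
\begin{equation}\label{eq:sector}
 |f(x_0+\zeta)|\le(2M)^{CM}e^{Cx_0^2-s_-|\zeta|^2/8}\sup_{|z-x_0|\le1}|f(z)|.
\end{equation}
By reflection the same holds when $|\arg(-\zeta)|\le\pi/6$. Taking
$x_0=0$ gives $|f(t)|\le Ae^{-ct^2}$ for real $t$. For complex $z$, take
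$x_0=2|z|+2$. The unit disk about $x_0$ lies in the right sector at $0$,
and $z$ lies in the left sector at $x_0$. Two uses of \eqref{eq:sector}
give $|f(z)|\le Ae^{C|z|^2}$. For polynomial $Q_i$, replace $Q_i(t)$ by
$Q_i((e^{ht}-1)/h)$, which leaves at most $M$ terms with constant
coefficients, and let $h\to0$.

\emph{Several variables.} Apply this to $t\mapsto f(tv)$ for each real
unit vector $v$. With \eqref{eq:taylor} we get $|f(x)|\le Ae^{-c|x|^2}$
and $|f_l(x)|\le A(C|x|)^l/\sqrt{l!}$ on $\R^d$. The number
$2^{-l}f_l(x+iy)$ is the coefficient of $e^{-il\theta}$ in
$f_l(x\cos\theta+y\sin\theta)$. So the bound on $f_l$ extends to
$\mathbb C^d$ with $2C$ in place of $C$, and $|f(z)|\le Ae^{C|z|^2}$ by
\eqref{eq:taylor}.

\emph{Combining the two bounds.} If $|y|\ge|x|/2$, the growth bound
already gives the claim. If $0<|y|<|x|/2$, consider $f(x+\zeta y/|y|)$ on
the upper half-disk of radius $|x|/2$. Its modulus is at most
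$Ae^{-c|x|^2}$ on the diameter and at most $Ae^{C|x|^2}$ on the arc. The
harmonic measure of the arc at $i|y|$ is $(4/\pi)\arctan(2|y|/|x|)$.
Subharmonicity of the log-modulus gives
$|f(x+iy)|\le Ae^{-c|x|^2+C|x||y|}$, which implies the claim.
\end{proof}

\subsection{From cell probabilities to entire functions}

\begin{lemma}[Grid bound]\label{lem:grid}
Let $F$ be entire on $\mathbb C^D$ with $|F(z)|\le Ae^{\tau|z|^2}$. For
integers $1\le m\le N$ and all $r\ge1$,
\[
 \sup_{|z|\le r}|F(z)|\le(Cr)^m\bigl\{\norm F_N+Ae^{Cr^2}m^{-m/2}\bigr\},
\]
where $C$ depends only on $D,R_0,\tau$.
\end{lemma}

\begin{proof}
Put $Q=\sum_{l<m}F_l$. By \eqref{eq:taylor} and $(m+l)!\ge m!\,l!$,
\[
 |F(z)-Q(z)|\le A(C|z|)^me^{C|z|^2}m^{-m/2},
 \qquad\text{so}\qquad\norm Q_N\le\norm F_N+AC^mm^{-m/2}.
\]
The primitive $\widetilde Q(x)=\int_{-R_0}^{x_1}\cdots\int_{-R_0}^{x_D}Q$
has degree at most $m$ in each variable, and it is bounded by $\norm Q_N$
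at the grid vertices. On each axis take $m+1$ grid coordinates with
spacing $h=2R_0\lfloor N/m\rfloor/N\ge R_0/m$. On the disk of radius $2$,
the moduli of their Lagrange polynomials sum to at most
$\sum_i(2+R_0)^m/\{h^mi!(m-i)!\}\le C^m$. Interpolating in each variable
gives $|\widetilde Q|\le C^m\norm Q_N$ on the polydisk of radius $2$. By
Cauchy's estimate the same bound holds for $Q$ on the unit ball. Since
$Q$ has total degree below $m$, it is at most $(Cr)^m\norm Q_N$ on the
ball of radius $r$. Add the bound on $F-Q$.
\end{proof}

\subsection{Slices and their moments}\label{app:slices}

Fix two models in $\Acal_\infty$ and index their arms together, at most
$2K$ in all. Put $\gamma_j=w_j/Z$ for an arm of the first model and
$\gamma_j=-w_j/Z'$ for an arm of the second. Define
\[
 h_j=\gamma_jk_j(\cdot-p_j),\qquad
 T_ah(x)=\int_0^\infty h(x-ra)\dd r,\qquad F=\sum_jT_{a_j}h_j .
\]
Then $F=\pi-\pi'$ on $U$, $\int h_j=\gamma_j$ and
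$\int xh_j=\gamma_jp_j$. Since
$|\ph_\Sigma(x+iy)|\le\ph_\Sigma(x)e^{|y|^2/(2\lambda)}$, the function
$F$ is entire and
\begin{equation}\label{eq:apriori}
 |F(z)|\le Ce^{C|z|^2}.
\end{equation}

For a uniformly random unit vector $\nu$ and a fixed unit vector $a$,
$\Pr(|a\cdot\nu|<\kappa)\le C\kappa$. By a union bound we can fix $\nu$
with $|a_j\cdot\nu|\ge\kappa$ for all $j$, where $\kappa>0$ depends only
on $D$ and $K$. Everything below is done for both $\nu$ and $-\nu$. Let
$\Ical=\{j:a_j\cdot\nu>0\}$. For $j\in\Ical$, let
$\Pi_jx=x-(x\cdot\nu)a_j/(a_j\cdot\nu)$ be the projection onto
$\nu^\perp$ along $a_j$. Define the signed mass, slope and intercept
\[
 \omega_j=\frac{\gamma_j}{a_j\cdot\nu},\qquad
 v_j=\frac{a_j}{a_j\cdot\nu}-\nu,\qquad y_j=\Pi_jp_j .
\]
All three are bounded by $C$, and $|v_j|\le1/\kappa$. They return the arm
through
\begin{equation}\label{eq:back}
 a_j=\frac{\nu+v_j}{|\nu+v_j|},\qquad u_j=(I-a_ja_j^\top)y_j,\qquad
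 \gamma_j=\frac{\omega_j}{|\nu+v_j|}.
\end{equation}
Fix orthonormal coordinates on $\nu^\perp$. Let $\Mcal$ be the largest
absolute value of the sums
\begin{equation}\label{eq:moments}
 \sum_{j\in\Ical}\omega_j\psi(v_j),\qquad
 \sum_{j\in\Ical}\omega_j\,y_j\cdot\nabla\psi(v_j),
\end{equation}
over monomials $\psi$ of degree at most $2K$ and both signs of $\nu$.
Clearly $\Mcal\le C$.

\paragraph{The slice identity.}
Put $L(x)=\sum_{j\in\Ical}\int_\R h_j(x-ra_j)\dd r$. The substitution
$x=t\nu+y-ra_j$ has Jacobian $a_j\cdot\nu$ and gives $y=tv_j+\Pi_jx$.
Hence
\begin{equation}\label{eq:slice}
 \int_{\nu^\perp}L(t\nu+y)\psi(y)\dd y
 =\sum_{j\in\Ical}\frac1{a_j\cdot\nu}\int h_j(x)\,\psi(tv_j+\Pi_jx)\dd x .
\end{equation}
For a monomial $\psi$ of degree $d$, this is a polynomial in $t$ of
degree at most $d$. Its coefficients of $t^d$ and $t^{d-1}$ are the two
sums \eqref{eq:moments}.

\paragraph{The cone identity.}
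Put $(\tilde a_j,\varsigma_j)=(-a_j,-1)$ for $j\in\Ical$ and
$(\tilde a_j,\varsigma_j)=(a_j,1)$ otherwise. Then
$\tilde a_j\cdot\nu\le-\kappa$ for every $j$, and
$F-L=\sum_j\varsigma_jT_{\tilde a_j}h_j$. We have
$\partial_aT_ah=T_a\partial_ah=h$, and $\partial_{\tilde a_j}$ kills the
$j$th term of $L$. Therefore
\begin{equation}\label{eq:H}
 H:=\Bigl(\prod_j\partial_{\tilde a_j}\Bigr)F
 =\sum_j\varsigma_j\Bigl(\prod_{i\ne j}\partial_{\tilde a_i}\Bigr)h_j,
\end{equation}
and
\begin{equation}\label{eq:cone}
 (F-L)(z)=\int_{\{r_j\ge0\text{ for all }j\}}H\Bigl(z-\sum_jr_j\tilde a_j\Bigr)\dd r .
\end{equation}
To see \eqref{eq:cone}, note that
$|\sum_jr_j\tilde a_j|\ge\kappa\sum_jr_j$, so each term of \eqref{eq:H}
is absolutely integrable. In the $j$th term, integrate first in the $r_i$
with $i\ne j$. The same inequality gives
$|x-\sum_jr_j\tilde a_j|^2\ge\kappa^2(\sum_jr_j)^2/2-|x|^2$, and so
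\begin{equation}\label{eq:conebound}
 |H(x+iy)|\le Ae^{-c|x|^2+C|y|^2}\ \text{for all }x,y
 \quad\Longrightarrow\quad|(F-L)(z)|\le CAe^{C|z|^2}.
\end{equation}

\begin{lemma}[Moments determine the arms]\label{lem:algebra}
We have $W_1(\alpha,\alpha')^{2K-1}\le C\Mcal$. If both models obey the
floors, then $w_*\delta^{2K-1}d_T\le C\Mcal$.
\end{lemma}

\begin{proof}
\emph{Groups of arms.} Let $0<\ell\le2/\kappa$, and let
$\Gcal\subseteq\Ical$ satisfy $|v_i-v_j|\ge\ell$ for all $i\in\Gcal$ and
$j\in\Ical\setminus\Gcal$. We claim that
\begin{equation}\label{eq:group}
 \Bigl|\sum_{j\in\Gcal}\omega_j\Bigr|+\Bigl|\sum_{j\in\Gcal}\omega_jv_j\Bigr|
 +\Bigl|\sum_{j\in\Gcal}\omega_jy_j\Bigr|\le C\Mcal\,\ell^{1-2K}.
\end{equation}
A random rotation and a union bound give an orthonormal basis of
$\nu^\perp$ whose vectors $\theta$ all satisfy
$|\theta\cdot(v_i-v_j)|\ge c|v_i-v_j|$ for all $i,j\in\Ical$. Fix one
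such $\theta$. By mollifying an indicator, we find a function on $\R$
that equals $1$ at $\theta\cdot v_j$ for $j\in\Gcal$, equals $0$ there
for the other $j$, and has $i$th derivative at most $C\ell^{-i}$ for
$i<2K$. Its divided differences obey the same bounds. So Newton's formula
gives a polynomial $Q$ of degree at most $2K-1$ with these values and
with coefficients at most $C\ell^{1-2K}$. In the first sum of
\eqref{eq:moments} take $\psi(v)=Q(\theta\cdot v)$ and
$\psi(v)=(\theta\cdot v)Q(\theta\cdot v)$. In the second take
$\psi(v)=\int_0^{\theta\cdot v}Q$. Letting $\theta$ run through the basis
proves \eqref{eq:group}.

\emph{With floors.} Join $i,j\in\Ical$ when $|v_i-v_j|<\delta/(2K)$.
Since $|a_i-a_j|\le|v_i-v_j|$, a connected component holds at most one
arm of each model. Each component satisfies \eqref{eq:group} with right
side $\beta=C\Mcal\delta^{1-2K}$. Every arm has $|\omega_j|\ge cw_*$. If
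$\beta\ge cw_*$, the claim follows from $d_T\le1$. Otherwise no component
is a singleton, for either sign of $\nu$, so the components match the
arms of the two models. For a matched pair $j,j'$, \eqref{eq:group} gives
\[
 |\omega_j+\omega_{j'}|+|\omega_j|\bigl(|v_j-v_{j'}|+|y_j-y_{j'}|\bigr)\le C\beta .
\]
By \eqref{eq:back}, $|a_j-a_{j'}|+|u_j-u_{j'}|\le C\beta/w_*$ and
$|w_j/Z-w_{j'}/Z'|\le C\beta$. Summing over pairs gives
$|1/Z-1/Z'|\le C\beta$, and then $|w_j-w_{j'}|\le C\beta$. Thus
$d_T\le C\beta/w_*$.

\emph{Without floors.} Let $f$ be $1$-Lipschitz on the sphere with
$|f|\le2$. By \eqref{eq:back},
$\sum_\Ical\gamma_jf(a_j)=\sum_\Ical\omega_j\tilde f(v_j)$, where
$\tilde f$ and its Lipschitz constant are bounded by $C$. Take a rooted
minimum spanning tree of the points $v_j$. The last sum equals
$\tilde f(\text{root})\sum_\Ical\omega_j$ plus one term for each edge,
namely the increment of $\tilde f$ along the edge times the total
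$\omega$ of the subtree below it. An edge of length $\ell>0$ cuts off a
subtree at distance at least $\ell$ from the other points. By
\eqref{eq:group}, its term is at most
$C\ell\min\{1,\Mcal\ell^{1-2K}\}\le C\Mcal^{1/(2K-1)}$. The root term is
at most $C\Mcal$. Adding the two signs of $\nu$,
\[
 \Bigl|Z^{-1}\int f\dd\alpha-Z'^{-1}\int f\dd\alpha'\Bigr|\le C\Mcal^{1/(2K-1)} .
\]
The choice $f=1$ bounds $|1/Z-1/Z'|$, and Kantorovich duality finishes
the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:inverse}}

Put $\epsilon=\sup_{|z|\le3}|F(z)|$, and write $\Gamma$ for $(2J)^{CJ}$,
with $C$ enlarged as needed.

\emph{Isolating the lines.} By \eqref{eq:H}, $H$ is a Gaussian sum of
size $4K^2J$. Its matrices lie between $I/(2\Lambda)$ and $I/(2\lambda)$,
and its linear terms are bounded by $C$. Cauchy's estimate gives
$|H|\le C\epsilon$ on the unit ball. Lemma~\ref{lem:gauss} and
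\eqref{eq:conebound} yield $|(F-L)(z)|\le\Gamma\epsilon e^{C|z|^2}$. In
particular $|L|\le\Gamma\epsilon$ for $|z|\le3$.

\emph{Reading the slices.} Let $E$ be an orthonormal basis of
$a_j^\perp$. Integrating $\ph_\Sigma$ along the full line in direction
$a_j$ gives $\ph_{E^\top\Sigma E}(E^\top x)$. So $L$ is a Gaussian sum of
size $2KJ$, with bounded linear terms and with matrices
$S=\frac12E(E^\top\Sigma E)^{-1}E^\top$ that satisfy
$0\preceq S\preceq I/(2\lambda)$. For $y\in\nu^\perp$,
\begin{equation}\label{eq:transverse}
 |E^\top y|^2=|y|^2-(a_j\cdot y)^2\ge\kappa^2|y|^2 .
\end{equation}
Hence Lemma~\ref{lem:gauss} applies on $\nu^\perp$ to
$y\mapsto L(t\nu+y)$, uniformly for $|t|\le1$. It gives
$|L(t\nu+y)|\le\Gamma\epsilon e^{-c|y|^2}$. The polynomials
\eqref{eq:slice} are therefore at most $\Gamma\epsilon$ on $[-1,1]$, and
so $\Mcal\le\Gamma\epsilon$.

\emph{Passing to the grid.} Lemma~\ref{lem:gauss} also applies on $\R^D$
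to $L(z)e^{-z\cdot z}$. With the first step, it gives
$|F(z)|\le\Gamma\epsilon e^{C|z|^2}$, where the constant in the
exponential does not depend on $J$. Lemma~\ref{lem:grid} with $r=3$ now
shows that
\[
 \epsilon\le C^m\Delta_N+C^mm^{-m/2}\,\Gamma\epsilon,\qquad 1\le m\le N .
\]
Take $m=C_0J$, with $C_0$ so large that $C^mm^{-m/2}\Gamma\le1/2$ for
every $J\ge1$. Then $\epsilon\le2C^m\Delta_N$ and
$\Mcal\le(2J)^{CJ}\Delta_N$. Lemma~\ref{lem:algebra} gives
\eqref{eq:inverse} and \eqref{eq:wass}.

\emph{The other distances.} For $N=C_0J$, the factor $N^{D/2}$ is
absorbed into $(2J)^{CJ}$. For the score, let $\chi=\log(\pi/\pi')$ and
let $\bar\chi$ be its mean on $U$. By \eqref{eq:basic} and Poincar\'e's
inequality,
$\norm{\pi-e^{\bar\chi}\pi'}_{L^1(U)}\le C\norm{\chi-\bar\chi}_{L^2(U)}
\le C\norm{g-g'}_{L^2(U)}$. The left side is at least
$|1-e^{\bar\chi}|$, so
$\Delta_N\le\norm{\pi-\pi'}_{L^1(U)}\le C\norm{g-g'}_{L^2(U)}$.
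\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:infinite}}

By Lemma~\ref{lem:algebra}, it suffices to bound $\Mcal$ by the two right
sides.

\begin{proof}[Proof of \eqref{eq:general}]
We have $|h_j(x)|\le Ce^{-c|x|^2}$. If $x\cdot\nu\ge0$ and $r\ge0$, then
$|x-r\tilde a_j|\ge\kappa r$, and hence $|x-r\tilde a_j|\ge c(|x|+r)$. So
$|(F-L)(x)|\le Ce^{-c|x|^2}$ on this half-space. Let $R\ge1$ and
$R\le t\le2R$. By \eqref{eq:transverse}, the distance from $t\nu+y$ to
the line $\R a_j$ is at least $\kappa|y|-t$. So
$|L(t\nu+y)|\le Ce^{-c|y|^2}$ when $|y|\ge4R/\kappa$. Splitting the
integral in \eqref{eq:slice} at this radius bounds it by
\[
 CR^{D+2K}\Bigl\{\sup_{|x|\le6R/\kappa}|F(x)|+e^{-cR^2}\Bigr\}.
\]
A polynomial of degree at most $2K$ that is bounded by $X$ on $[R,2R]$
has coefficients at most $CX$. So the display also bounds $\Mcal$.

Now set $6R/\kappa=\theta\sqrt m$ for a small constant $\theta$. By
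\eqref{eq:apriori} and Lemma~\ref{lem:grid}, the supremum is at most
\[
 (C\theta)^m\bigl\{m^{m/2}\Delta_N+Ce^{C\theta^2m}\bigr\}
 \le Ce^{-m}\bigl(1+m^{m/2}\Delta_N\bigr).
\]
This proves the claim when $m$ is large enough that $R\ge1$. For the
remaining bounded range of $m$, it follows from $\Mcal\le C$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:location}]
Rescale space so that $\lambda=\Lambda=1$. Then $h_j=\ph_I*G_j$, where
$G_j$ is $\gamma_j$ times a probability measure with mean $p_j$,
supported in the ball of radius $\bar p+B_0$. Put
$\varrho=m^{-m/2}+m^{m/2}\Delta_N$. Lemma~\ref{lem:grid}, with $2m$ in
place of $m$, gives
\begin{equation}\label{eq:small}
 \sup_{|z|\le3}|F(z)|\le C^mm^{-m/2}\varrho .
\end{equation}

\emph{Isolating the lines.} By \eqref{eq:H}, the function
$V(z)=H(z)e^{z\cdot z/2}$ satisfies $|V(z)|\le Ce^{C|z|}$. On the unit
ball, therefore, $|V_l|\le C^{l+1}/l!$, and also
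$|V_l|\le C^mm^{-m/2}\varrho$ by \eqref{eq:small}. Use the first bound
for $l>m$, with $l!\ge m!\,(l-m)!$ and $\varrho\ge m^{-m/2}$, and the
second for $l\le m$. In both cases
$|V_l|\le C^m\varrho\,4^{-l}/\sqrt{l!}$. By \eqref{eq:taylor},
$|V(z)|\le C^m\varrho\,e^{|z|^2/16}$, so
$|H(x+iy)|\le C^m\varrho\,e^{-|x|^2/4+|y|^2}$. Then \eqref{eq:conebound}
gives $|(F-L)(z)|\le C^m\varrho\,e^{C|z|^2}$. Together with
\eqref{eq:taylor} and \eqref{eq:small}, this shows that for $l\le m$ the
degree-$l$ part of $L(z)e^{z\cdot z/2}$ is at most
$C^m\varrho/\sqrt{l!}$ on the unit ball.

Write $L=\ph_I*\sigma$, where
$\sigma=\sum_{j\in\Ical}\int\!\int_\R\delta_{x+ra_j}\dd r\dd G_j(x)$.
Since $L(z)e^{z\cdot z/2}=(2\pi)^{-D/2}\int e^{z\cdot x-|x|^2/2}\dd\sigma$,
Cauchy's estimate gives, for each monomial $Y$ of degree $l\le m$,
\begin{equation}\label{eq:gaussmoments}
 \Bigl|\int Y(x)e^{-|x|^2/2}\dd\sigma(x)\Bigr|\le C^m\varrho\sqrt{l!}\,.
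\end{equation}

\emph{Removing the Gaussian weight.} Let $Y$ be a monomial of degree
$d\in\{4K,4K+1\}$. For $s>0$ put
$\Theta(s)=s^{2K+1/2}\int Y(x)e^{-s|x|^2/2}\dd\sigma$. With
$u=(I-a_ja_j^\top)x$,
\[
 \Theta(s)=s^{2K-d/2}\sum_{j\in\Ical}\int e^{-s|u|^2/2}
 \int_\R Y(\sqrt s\,u+ra_j)e^{-r^2/2}\dd r\dd G_j(x).
\]
Only even powers of $r$ contribute. So $\Theta$ extends to an entire
function with $|\Theta(s)|\le Ce^{C|s|}$, and $\Theta(0)$ is
$\int r^{4K}e^{-r^2/2}\dd r$ times
\begin{equation}\label{eq:radial}
 \sum_{j\in\Ical}\gamma_jY(a_j)\quad(d=4K),\qquad
 \sum_{j\in\Ical}\gamma_j\,u_j\cdot\nabla Y(a_j)\quad(d=4K+1).
\end{equation}
Expand at $s=1$. If $2i+d\le m$, then by \eqref{eq:gaussmoments} the
$i$th Taylor coefficient of $\int Ye^{-s|x|^2/2}\dd\sigma$ is at most
$C^m\varrho\sqrt{(2i+d)!}/i!\le C^m\varrho$. The same holds for $\Theta$,
because $s^{2K+1/2}$ has bounded coefficients at $1$. The remaining
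coefficients of $\Theta$ are at most $C^{i+1}/i!$, and they sum to at
most $C^mm^{-m/2}$. Evaluating the series at $s=0$ bounds
\eqref{eq:radial} by $C^m\varrho$.

\emph{Returning to slopes.} We use Kergin interpolation
\citep{kergin80,micchelli80}. Given $k+1$ nodes, not necessarily
distinct, and a $C^k$ function, it provides a polynomial of degree at
most $k$ that matches the function at every node and its gradient at
every repeated node. By Micchelli's integral formula, the coefficients
are bounded in terms of $k$, the dimension, a bound on the nodes, and the
$C^k$ norm on their convex hull.

Let $\psi$ be a monomial as in \eqref{eq:moments}. Interpolate
$|\nu+v|^{4K+1}\psi(v)$ at the nodes $v_j$, $j\in\Ical$, each taken
twice. The interpolant $Q$ has degree below $4K$ and coefficients at most
$C$. Let $Y$ be the homogeneous polynomial of degree $d$ with
$Y(\nu+v)=Q(v)$. For $d=4K$ we get
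$\gamma_jY(a_j)=\omega_j\psi(v_j)$. For $d=4K+1$, the restriction of $Y$
to the sphere agrees with $a\mapsto\psi(a/(a\cdot\nu)-\nu)$ to first
order at $a_j$. The vector $u_j$ is tangent to the sphere there, and the
derivative of $a/(a\cdot\nu)$ along it is
$\Pi_ju_j/(a_j\cdot\nu)=y_j/(a_j\cdot\nu)$. So
$\gamma_ju_j\cdot\nabla Y(a_j)=\omega_jy_j\cdot\nabla\psi(v_j)$. Hence
$\Mcal\le C^m\varrho$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

\emph{Two opposite arms.} Let $h=\sum_ic_i\phi_i$ have at most $J$ terms
and $\int h>0$. Here the $\phi_i$ are normal densities on $\R$ with
variances in $[\lambda,\Lambda]$ and means in $[-B_0,B_0]$, and the list
of terms is symmetric under $t\mapsto-t$. Put $\norm c_1=\sum_i|c_i|$.
For $0\le\varepsilon\le1/\norm c_1$, define a number $\tau_\varepsilon$
and an even density $f_\varepsilon$ by
\[
 \tau_\varepsilon f_\varepsilon
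 =\frac16\sum_i\Bigl(\frac{|c_i|}{\norm c_1}+\varepsilon c_i\Bigr)\phi_i,
 \qquad
 \tau_\varepsilon=\frac16\Bigl(1+\varepsilon\int h\Bigr)\in\Bigl[\frac16,\frac13\Bigr].
\]
Let $\xi_\varepsilon$ have vertex $0$, arms $\pm e_1$, weights
$(1\pm\tau_\varepsilon)/2\ge1/3$ and blur
$f_\varepsilon(x_1)\ph_{\lambda I}(x_\perp)$, where
$x_\perp=(x_2,\dots,x_D)$. It lies in $\Ccal_J(w_*,\delta)$. As in
\eqref{eq:example},
\[
 q_\varepsilon(x)-q_0(x)=\frac\varepsilon6\,\ph_{\lambda I}(x_\perp)\int_0^{x_1}h .
\]
This is odd in $x_1$, so $Z$ does not depend on $\varepsilon$. Therefore
\begin{equation}\label{eq:pair}
 d_T(\xi_\varepsilon,\xi_0)=\frac{\varepsilon}{6\sqrt2}\int h,\qquad
 \norm{\pi_\varepsilon-\pi_0}_{C^1(U)}\le C\varepsilon\sup_{|t|\le R_0}|h(t)|.
\end{equation}

\emph{Part (i).} Let $m\ge0$, with the convention $0^0=1$. If
$\lambda<\Lambda$, put $\gamma=1/(2\lambda)-1/(2\Lambda)$ and
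$h(t)=e^{-t^2/(2\Lambda)}(1-e^{-\gamma t^2/m})^m$. This nonnegative
function expands into $m+1$ centered Gaussians with variances in
$[\lambda,\Lambda]$. Using $1-e^{-x}\le x$ on the window, and integrating
over $[\sqrt m,\sqrt m+1]$, we get
\begin{equation}\label{eq:scale}
 \norm c_1\le C^{m+1},\qquad\sup_{|t|\le R_0}h\le C^{m+1}m^{-m},\qquad
 \int h\ge C^{-m-1}.
\end{equation}
If $B_0>0$, put $h(t)=\ph_\lambda(t)\{\cosh(B_0t/(\lambda m))-1\}^m$.
This expands symmetrically into $2m+1$ Gaussians with variance $\lambda$
and means $iB_0/m$, $|i|\le m$. From
$x^2/2\le\cosh x-1\le(x^2/2)\cosh x$ we get in the same way
\begin{equation}\label{eq:shift}
 \norm c_1\le C^{m+1},\qquad\sup_{|t|\le R_0}h\le C^{m+1}m^{-2m},\qquad
 \int h\ge C^{-m-1}m^{-m}.
\end{equation}
For $m=0$, the $m$th power in either definition is read as $1$. In both
cases the ratio of the two distances in \eqref{eq:pair} is at least
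$C^{-m-1}m^m$. Take $m=J-1$ in the first case and
$m=\lfloor(J-1)/2\rfloor$ in the second.

\emph{Part (ii).} For each of the $\lfloor N/2\rfloor$ grid intervals $B$
contained in $[0,R_0]$, put $\ell_B(s)=\int_B\int_0^t\ph_s(x)\dd x\dd t$.
These functions of the variance $s$ are analytic on $(0,\infty)$ and tend
to zero as $s\to\infty$. So the constant $1$ is not in their span on
$[\lambda,\Lambda]$. On the span of $1$ and the $\ell_B$, take the linear
functional that sends $1$ to $1$ and each $\ell_B$ to $0$. Point
evaluations span the dual of this space. The functional is thus a
combination, with coefficients $c_i$, of evaluations at no more than
$\lfloor N/2\rfloor+1\le J$ points $s_i\in[\lambda,\Lambda]$. Put
$h=\sum_ic_i\ph_{s_i}$. Then $\int h=1$, and by oddness $\int_0^th$
integrates to zero over every grid interval. So $\xi_0$ and
$\xi_\varepsilon$ have equal cell probabilities, while $d_T>0$ for
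$\varepsilon>0$.

\emph{Part (iii).} Use vertex $0$ and blur $\ph_{\lambda I}$. Moving
weight $w_*$ from a single arm to a new opposite arm changes $\pi$ by
$O(w_*)$ in $C^1(U)$ and gives $d_T=1$. This proves the first bound.

For the second, take the nodes $(t_1,\dots,t_{2K})=(1,\dots,2K-1,2K+1)$
and put $c_i=\prod_{l\ne i}(t_i-t_l)^{-1}$. The $c_i$ alternate in sign,
and $\sum_ic_it_i^l=0$ for $0\le l\le2K-2$. Give the direction
$(\cos\delta t_i,\sin\delta t_i,0,\dots,0)$ the weight
$2|c_i|/\norm c_1$. Let odd $i$ form one model and even $i$ the other.
Both obey the floors when $w_*$ and $\delta$ are small. Taylor expansion
in the angle gives the first bound in
\begin{equation}\label{eq:merge}
 \norm{\pi-\pi'}_{C^1(U)}\le C\delta^{2K-1},\qquad
 W_1(\alpha,\alpha')\ge c\delta,
\end{equation}
and the second holds because the supports are $c\delta$ apart. Finally,
$1/|c_{2K}|=(2K)!$, while for $i<2K$,
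\[
 1/|c_i|=(i-1)!\,(2K-1-i)!\,(2K+1-i)\le2K\,(2K-2)!<(2K)! .
\]
Every matching therefore pairs the weight of arm $2K$ with a strictly
larger one. The weights do not depend on $\delta$, so $d_T\ge c$.
\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:rates}}

\emph{The estimator.} Let $\rho(\xi)$ be the largest absolute difference,
over the grid vertices, between the empirical distribution function and
that of $\xi$. Find the least $j\le m_n$ for which some model in
$\Acal_j(w_*,\delta)$ has $\rho\le j/\sqrt n$, and return such a model.
If there is no such $j$, return a model in $\Acal_\infty(w_*,\delta)$
that minimizes $\rho$ to within $n^{-1/2}$. Call the result
$\widehat\xi$. It is measurable, since the counts take finitely many
values.

\emph{Upper bounds.} Let $\xi$ be the truth and $X=\sqrt n\,\rho(\xi)$.
The inequality of \citet{kiefer61} for multivariate empirical
distribution functions gives $\Pr(X>t)\le Ce^{-t^2}$, with $C$ depending
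only on $D$. In every case
$\Delta_N(\widehat\xi,\xi)\le(m_n+2X)/\sqrt n$. So \eqref{eq:general}
with $m=m_n$ bounds the risk by $Cm_ne^{-cm_n}$, which is at most
$Ce^{-cm_n}$ with new constants. For (b), use \eqref{eq:location} with
the largest $m$ such that $m^{2m}\le n$. Then $m\le m_n$ and
$C^{-m}n^{1/4}\le m^{m/2}\le n^{1/4}$, so the risk is at most
$e^{Cm_n}n^{-1/4}$.

Now let $J$ be finite and put $j=\max\{J,\lceil X\rceil\}$. If
$j\le m_n$, the truth passes the test at level $j$. Then $\widehat\xi$
and $\xi$ both lie in $\Acal_j(w_*,\delta)$ and
$\Delta_N\le2j/\sqrt n$, so \eqref{eq:inverse} gives
$d_T\le(2j)^{Cj}/\sqrt n$. If $j>m_n$, the same bound holds because
$j^j>n$. By the tail bound on $X$, the expectation of $(2j)^{Cj}$ is at
most
\[
 (2J)^{CJ}+C\sum_{i\ge1}(2i)^{Ci}e^{-(i-1)^2}\le(2J)^{CJ}+C .
\]
This completes the upper bound in (a). For (c), minimize $\rho$ over
$\Acal_J$ to within $n^{-1/2}$. Then $\Delta_N\le(2X+1)/\sqrt n$, and
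\eqref{eq:wass} with Jensen's inequality gives the rate.

\emph{Lower bounds.} By \eqref{eq:basic}, the Kullback--Leibler
divergence between two models is at most $C\norm{\pi-\pi'}_\infty^2$. If
$\norm{\pi-\pi'}_\infty\le c/\sqrt n$ with $c$ small, Pinsker's
inequality puts the laws of $n$ positions within total variation $1/4$.
The two-point bound \citep{tsybakov09} then makes the maximum risk of any
estimator at least a fixed fraction of the distance between the two
targets. Counts are functions of the positions, so the bound covers them
too.

For (a), use \eqref{eq:pair} and \eqref{eq:scale} with
$m=\min\{J-1,m_n+1\}$ and
$\varepsilon=C^{-m-1}\min\{1,m^m/\sqrt n\}$, where $C$ is large. The risk
is at least $C^{-m-1}\min\{1,m^m/\sqrt n\}$, with a larger $C$. If
$m^m\ge\sqrt n$, this is at least $e^{-Cm_n}$. Otherwise $m=J-1$, and it
is at least $(cJ)^J/\sqrt n$.

For (b), use \eqref{eq:pair} and \eqref{eq:shift} with
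$\varepsilon=C^{-m-1}$ and the least $m\ge1$ such that $m^{4m}\ge n$.
Then $m\le m_n+1$ and $m^m\le C^mn^{1/4}$, so the risk is at least
$C^{-m-1}m^{-m}\ge e^{-Cm_n}n^{-1/4}$. For (c), use \eqref{eq:merge} with
$\delta=cn^{-1/(4K-2)}$. \hfill$\square$

\end{document}
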